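\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newenvironment{psketch}{\medskip\noindent\emph{Proof sketch.}}{\hfill$\square$\medskip}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\bb}{\mathbf b}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Budgets, Contests, and Complexity:\\ A Dichotomy for Regular Contest Success Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Firms with budgets compete for consumers in a social network, and a platform divides each consumer's attention by a contest success function (CSF). We ask which CSFs let the firms reach a Nash equilibrium when they differ in budgets, in values, and in the consumers they contest. We answer this for every \emph{regular} CSF. Apart from mild continuity and growth conditions, regularity means that shares are concave in own spending, that the one-consumer game has a unique and locally Lipschitz equilibrium, and that when values are cut, the firm with the largest cut does not spend more. Let $D$ be the Jacobian of one-consumer equilibrium spending with respect to log-values. Suppose that $D$ is always symmetric, or that for a single $p\in[1,\infty]$ the flow $e^{-tD}$ never expands the $\ell_p$ norm. Then, on instances with bounded degrees, values and budgets, a simple pacing dynamic reaches an $\epsilon$-equilibrium in polynomially many rounds, where a round lets each one-consumer contest settle. For every other regular CSF, finding an $\epsilon$-equilibrium of such instances is PPAD-hard for a constant $\epsilon$. The boundary is $\eta=1/4$ for the Power RCSF of Mandal and Nath and $r=1/2$ for the Tullock CSF, so proportional sharing is on the hard side. We then change proportional sharing only where one firm outspends all its rivals combined. The new CSF is on the easy side, and its liquid Price of Anarchy is $2$, the best constant among regular scale-free CSFs.
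\end{abstract}

\section{Introduction}

An advertising platform decides how each user's attention is divided among the firms that pay to reach that user. Mandal and Nath~\cite{MN} treat this rule, a contest success function (CSF), as a design variable. They want an equilibrium that is efficient and that the firms can find by adjusting their budgets. For identical firms they obtain both, using a rule they call the Power RCSF together with a charge and a spending floor.

An efficiency guarantee at equilibrium is of little use if the equilibrium cannot be found. The convergence guarantee for the Power RCSF rests on a sufficient condition, which is verified when all firms attach the same value to each consumer. Real advertisers have different audiences and margins. One firm's budget then links all the contests it enters, and a change in one contest can be passed on, and amplified, across the whole market. This leads to our question:
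\begin{quote}
\emph{exactly which CSFs let heterogeneous firms reach an equilibrium, and how much welfare does a planner lose by using one of them?}
\end{quote}
For regular CSFs, the first part is decided by a test that involves one consumer and no budgets. If a CSF passes, a very simple dynamic works on every instance. If it fails, no efficient procedure works, centralized or not, unless PPAD problems are solvable in polynomial time.

\subsection{Our Contributions}

Our main result is a dichotomy for all regular CSFs (Theorem~\ref{thm:main}). We call a CSF \emph{reciprocal} or \emph{$p$-accretive} according to the Jacobian of its one-consumer equilibrium (Definition~\ref{def:acc}). In both cases a pacing dynamic, in which each firm watches only its own total spending, reaches an approximate equilibrium (Theorem~\ref{thm:conv}). The main work is the converse: in every other case the problem is PPAD-hard, even for constant accuracy and bounded degrees, values and budgets (Theorem~\ref{thm:hard}). The reduction has no formula for the CSF to work with. It starts from violations of accretivity, possibly a different one for each $p$, and uses P\'olya's theorem on positive forms to combine them into one unstable market.

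We then apply the test (Table~\ref{tab}). It gives exact thresholds for the Power RCSF and the Tullock CSF, and a one-number criterion for scale-free CSFs. That criterion leads to a new rule on the easy side, every equilibrium of which attains half of the optimal liquid welfare (Theorem~\ref{thm:design}).

\begin{table}[h]
\centering\small
\begin{tabular}{@{}p{4.6cm}p{4.5cm}p{2.7cm}l@{}}
\toprule
\textbf{CSF} & \textbf{Pacing succeeds} & \textbf{PPAD-hard} & \textbf{Result}\\
\midrule
Regular & reciprocal, or $p$-accretive for some $p\in[1,\infty]$ & otherwise & Theorem~\ref{thm:main}\\
Power RCSF, $\eta\in[0,1)$ & $\eta\ge1/4$ & $\eta<1/4$ & Corollary~\ref{cor:power}\\
Regular, scale-free, differentiable for two firms & escalation $\le1/2$ & escalation $>1/2$ & Proposition~\ref{prop:free}\\
Tullock, $r\in(0,1]$ & $r\le1/2$ & $r>1/2$ & Corollary~\ref{cor:tullock}\\
AM--GM CSF & yes, with liquid PoA $2$ & & Theorem~\ref{thm:design}\\
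\bottomrule
\end{tabular}
\caption{The two sides of the dichotomy for heterogeneous firms.}\label{tab}
\end{table}

\section{Related Work}

\paragraph{Contests on networks.}
The awareness model comes from Bimpikis, Ozdaglar and Yildiz~\cite{BOY}, and the design question from~\cite{MN}. Ratio CSFs are due to Tullock~\cite{Tul} and were axiomatized by Skaperdas~\cite{Ska}. We solve one-consumer games by the share-function method of Cornes and Hartley~\cite{CH}. Xu, Zenou and Zhou~\cite{XZZ} study networks of contests through variational inequalities. Ghosh~\cite{Gho} shows that continuous best-response dynamics converge in a single Tullock contest but can fail to converge in lottery Blotto games, and obtains contraction results for some budgeted games by fixing Lagrange multipliers. These results concern particular rules and dynamics. Ours ranges over all regular rules, and its negative half applies to every algorithm.

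\paragraph{Complexity of contests and markets.}
Hardness is known for a single Tullock contest with exponents above one~\cite{He} or with discrete efforts~\cite{DT}, and for mixed equilibria of Blotto games~\cite{BG,PK}. Our games are concave and the equilibria pure. The closest precedent for a statement about a whole class of primitives is due to Chen, Paparas and Yannakakis~\cite{CPY}: any family of utilities that can express a non-monotone market gives PPAD-hardness when combined with linear utilities. We share their idea of building a reduction from an abstract unstable gadget. In addition, we determine from the primitive when the gadget exists, and we give an algorithm in all remaining cases.

\paragraph{Pacing and liquid welfare.}
Adjusting one multiplier per bidder is a standard way to manage budgets~\cite{BGur}. Pacing equilibria are tractable for first-price auctions~\cite{Con} and for bid-maximizing pay-your-bid mechanisms, where they attain half the optimal liquid welfare~\cite{AK}. The bids in those equilibria need not be best responses for a profit-maximizing firm. For second-price auctions, pacing equilibria are PPAD-hard~\cite{CKK}. Liquid welfare is due to Dobzinski and Paes Leme~\cite{DPL}. For one divisible resource, Caragiannis and Voudouris~\cite{CV} prove that proportional sharing has liquid Price of Anarchy $2$ and that no mechanism beats $2-1/m$. Our welfare analysis follows theirs.

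\paragraph{Tools.}
Accretive operators~\cite{LP}, and forward-step methods for them in non-Euclidean norms~\cite{DJPB}, are well studied. The positive half of the dichotomy is an application of these ideas. The negative half uses P\'olya's theorem~\cite{Pol}, the link between sign reversal and principal minors~\cite{FP}, and the \textsc{Pure-Circuit} problem~\cite{DFHM}.

\section{Preliminaries}\label{sec:prelim}

\subsection{The Awareness-Competition Game with Heterogeneous Firms}

There are $m$ firms and $n$ consumers. Consumer $i$ is contested by a list $\mathscr M_i$ of at least two distinct firms, whose positions we call \emph{seats}. A CSF gives, for each number $k\ge2$ of seats, a map $h:\R_{\ge0}^k\to\R_{\ge0}^k$ from spending to attention. We index a seat by its firm when this is unambiguous. Firm $s$ has a budget $C_s>0$ and a value $M_{s,i}>0$ for each consumer it contests. It chooses $b_{s,i}\ge0$ with $\sum_ib_{s,i}\le C_s$ and receives
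\[
u_s(\bb)=\sum_{i:\,s\in\mathscr M_i}\bigl(M_{s,i}\,h_s(\bb_i)-b_{s,i}\bigr),\qquad \bb_i=(b_{t,i})_{t\in\mathscr M_i}.
\]
The social network enters through the values. Suppose that awareness spreads as in~\cite{MN}, with influence matrix $\mathscr E$ and peer weight $\alpha$, and that firm $s$ earns $w_{s,j}\ge0$ per unit of awareness at consumer $j$. Then $M_{s,i}=(1-\alpha)[\mathbf w_s^\top(I-\alpha\mathscr E)^{-1}]_i$, and the model of~\cite{MN} has $\mathbf w_s=\mathbf 1$ and equal budgets. In our hard instances the consumers come in identical pairs. These instances therefore arise from one common network, in which the two members of each pair influence each other.

\subsection{Regular CSFs and the Two Timescales}

A CSF is \emph{scale-free} if, away from $\mathbf 0$, it is continuous, homogeneous of degree zero, and satisfies $\sum_sh_s=1$. For $v\in\R^k$ we write $V_s=e^{v_s}$. The \emph{one-consumer game} at $v$ has payoffs $V_sh_s(b)-b_s$ and no budgets.

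\begin{definition}[Regular CSF]\label{def:reg}
A CSF is \emph{regular} if the following hold.
\begin{enumerate}[label=(R\arabic*),nosep]
\item It is continuous or scale-free. Each $h_s$ is concave in $b_s$, vanishes at $b_s=0$, and is at most $g(b_s)$, for a fixed non-decreasing $g$ with $g(c)/c\to0$ as $c\to\infty$.
\item Every one-consumer game has a unique pure equilibrium $\beta(v)$, and $\beta$ is locally Lipschitz.
\item If $d\le\mathbf 0$ and $d_s=\min_td_t$, then $\beta_s(v+d)\le\beta_s(v)$.
\end{enumerate}
\end{definition}

This notion is different from the Regular RCSF of~\cite{MN}. By Rademacher's theorem, $\beta$ is differentiable almost everywhere. A \emph{Jacobian of $h$} is a matrix $D=(\partial\beta_s/\partial v_t)$ at a point of differentiability, for any $k$. Write $c^\pm=\max\{\pm c,0\}$, and define the \emph{margin} of row $s$ of a square matrix $D$ as $D_{ss}-\sum_{t\ne s}D_{st}^-$. Condition (R3) makes all margins of all Jacobians non-negative: differentiate in the direction that is $-1$ at $s$ and wherever $D_{st}<0$, and $0$ elsewhere. Conversely, non-negative margins almost everywhere imply (R3), by integration along almost every segment and continuity. Since a firm can always spend nothing,
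\begin{equation}\label{eq:IR}
\beta_s\le V_s\,h_s(\beta)\le V_s\,g(\beta_s).
\end{equation}
So $\beta_s$ is bounded when $V_s$ is, and it tends to $0$ with $V_s$, uniformly in the rivals' values.

On the slow timescale, firm $s$ chooses a \emph{pacing multiplier} $\mu_s\le0$ and acts as if its values were $e^{\mu_s}M_{s,i}$. On the fast timescale, each contest settles at its one-consumer equilibrium for these values. We write $\bb(\mu)$ for the resulting profile and $S_s(\mu)$ for the total spending of firm $s$. We take the fast timescale as given and count slow \emph{rounds}. A round evaluates $\beta$ once per consumer, which for the named rules in Table~\ref{tab} requires only one-dimensional monotone root finding.

\subsection{Design Desiderata}

A feasible profile is an \emph{$\epsilon$-Nash equilibrium} ($\epsilon$-NE) if no firm gains more than $\epsilon$ by a feasible deviation. An instance is \emph{$\Delta$-bounded} if each firm contests at most $\Delta$ consumers, each consumer has at most $\Delta$ seats, and all values and budgets lie in $[1/\Delta,\Delta]$. We call $\mu\le\mathbf 0$ an \emph{$\epsilon$-pacing vector} if, for all $s$,
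\[
S_s(\mu)\le C_s\qquad\text{and}\qquad (e^{-\mu_s}-1)\bigl(C_s-S_s(\mu)\bigr)\le\epsilon .
\]

\begin{lemma}[Equilibria and pacing vectors]\label{lem:pace}
Let $h$ be regular.
\begin{enumerate}[label=(\alph*),nosep]
\item If $\mu$ is an $\epsilon$-pacing vector, then $\bb(\mu)$ is an $\epsilon$-NE.
\item Every Nash equilibrium equals $\bb(\mu)$ for some $0$-pacing vector $\mu$.
\item For all $\Delta,\zeta>0$ there is $\epsilon>0$ with the following property. For every $\epsilon$-NE $\bb$ of a $\Delta$-bounded instance there is $\mu\le\mathbf 0$, with entries bounded in terms of $h$ and $\Delta$, such that $\|\bb-\bb(\mu)\|_\infty\le\zeta$ and, for all $s$,
\begin{equation}\label{eq:apx}
S_s(\mu)\le C_s+\zeta,\qquad\text{and}\qquad S_s(\mu)\ge C_s-\zeta\ \text{ unless }\ \mu_s\ge-\zeta .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{psketch}
The number $e^{-\mu_s}-1$ is the Lagrange multiplier of the budget of firm $s$, and fixing it separates the consumers. See Appendix~\ref{app:pace}.
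\end{psketch}

For scale-free CSFs we measure efficiency by \emph{liquid welfare}. For shares $q_{s,i}\ge0$ with $\sum_sq_{s,i}\le1$, it is $\mathrm{LW}=\sum_s\min\{C_s,\sum_iM_{s,i}q_{s,i}\}$. Let $\mathrm{LW}^*$ be its maximum. The \emph{liquid Price of Anarchy} (PoA) is the supremum of $\mathrm{LW}^*/\mathrm{LW}$ over instances and their Nash equilibria. Unlike the $p$-mean welfare of~\cite{MN}, this measure treats spending as a transfer to the platform.

\section{Pacing Dynamics and Convergence to Nash}\label{sec:conv}

For a square matrix $D$, a real number $p$, and a vector $x$ with no zero coordinate, put
\[
Q_p(D,x)=\sum_s\sgn(x_s)\,|x_s|^{p-1}(Dx)_s .
\]

\begin{definition}[Reciprocal and accretive CSFs]\label{def:acc}
For $1\le p<\infty$, a matrix $D$ is \emph{$p$-accretive} if $Q_p(D,x)\ge0$ for all such $x$. It is \emph{$\infty$-accretive} if $D_{ss}\ge\sum_{t\ne s}|D_{st}|$ for all $s$. A regular CSF is \emph{$p$-accretive} if its Jacobian is $p$-accretive almost everywhere, for every $k$. It is \emph{reciprocal} if its Jacobian is symmetric almost everywhere, for every $k$.
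\end{definition}

By the Lumer--Phillips theorem~\cite{LP}, $D$ is $p$-accretive if and only if $\|e^{-tD}\|_p\le1$ for all $t\ge0$.

Fix an instance and $\epsilon\in(0,1)$. Using \eqref{eq:IR}, choose $\Lambda\ge1$ such that $S_s(\mu)\le C_s$ whenever $\mu_s\le1-\Lambda$. Let $L\ge1$ bound the absolute row and column sums of the Jacobian of $S$ on $[-\Lambda,0]^m$. Set
\[
\rho=\frac{\epsilon}{e^\Lambda(\Lambda+2)+2\max_sC_s},\qquad \gamma=\frac{\rho}{2L^2},\qquad G_s(\mu)=S_s(\mu)-C_s+\rho\,(\mu_s+\Lambda+1).
\]
Thus $G_s$ is the overspending of firm $s$ plus a small safety term. Let $\bar G$ bound all $|G_s|$ on $[-\Lambda,0]^m$. On $\Delta$-bounded instances, $\Lambda$, $L$ and $\bar G$ can be chosen to depend only on $h$ and $\Delta$.

\begin{algorithm}[h]
\caption{Pacing Dynamics}\label{alg}
\begin{algorithmic}[1]
\State $\mu'\gets\mathbf 0$
\Repeat
\State $\mu\gets\mu'$, and each firm $s$ observes its own spending $S_s(\mu)$
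\State $\mu_s'\gets$ the point of $[-\Lambda,0]$ nearest to $\mu_s-\gamma\,G_s(\mu)$, for all $s$
\Until{$\|\mu'-\mu\|_\infty\le\gamma\rho$}
\State \Return $\mu$ and $\bb(\mu)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Convergence]\label{thm:conv}
Let $h$ be regular. If Algorithm~\ref{alg} stops, it returns an $\epsilon$-pacing vector and an $\epsilon$-NE. It stops within $O\bigl((L/\rho)^2\log(m\Lambda L/\rho)\bigr)$ rounds if $h$ is $p$-accretive for some $p\in[1,\infty]$, and within $1+4m\Lambda\bar GL^2/\rho^3$ rounds if $h$ is reciprocal.
\end{theorem}

\begin{psketch}
The Jacobian of $S$ is a sum of Jacobians of $h$, so it inherits either property. In the first case a round is a contraction in $\ell_p$, and in the second it is a step of gradient descent. See Appendix~\ref{app:conv}.
\end{psketch}

\section{Equilibrium Need Not Be Reachable}\label{sec:hard}

We now show that the two conditions of Theorem~\ref{thm:conv} are the only ones. In Lemmas~\ref{lem:rev}--\ref{lem:wire}, $h$ is regular, is not reciprocal, and is not $p$-accretive for any $p\in[1,\infty]$.

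To \emph{place} a Jacobian on a finite set of firms, assign some of its seats to distinct firms, keep the corresponding principal submatrix, and fill all other entries with zeros. The unassigned seats will later go to firms whose budgets never bind. Let $\K$ be the set of all finite non-negative combinations of placed Jacobians. These are the linearized markets that we can build. The set $\K$ is closed under principal submatrices, and its members have non-negative margins.

Some Jacobian has a positive diagonal entry. Otherwise no $\beta_s$ would depend on $v_s$, so \eqref{eq:IR} would force $\beta\equiv0$, and $h$ would be reciprocal. We fix such an entry and call it the \emph{ballast}. By placing it alone, we see that $\K$ contains every non-negative diagonal matrix.

\begin{lemma}[An unstable market]\label{lem:rev}
There are $A\in\K$ and a vector $z$ with $z_s(Az)_s<0$ for every $s$.
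\end{lemma}

In this market, the firms that raise their multipliers all spend less, and those that lower them all spend more.

\begin{psketch}
Finitely many pairs $(D,x)$ suffice to make $Q_p$ negative for every real $p$. After the magnitudes $|x_s|$ are rounded to powers of one base $a$, each $Q_p$ is a polynomial in $a^{p-1}$. P\'olya's theorem gives a combination of these polynomials and their shifts in which every coefficient is negative. Each coefficient is the total effect on one class of firms. See Appendix~\ref{app:rev}.
\end{psketch}

Next we add ballast until the instability is about to vanish. This leaves a group of firms that stores one number in $[-1,1]$. Below, $|x|$ is taken coordinatewise.

\begin{lemma}[A variable]\label{lem:var}
There are $t^*>0$, a square matrix $N$ with $N-t^*I\in\K$, and vectors $x,y$ such that:
\begin{enumerate}[label=(\alph*),nosep]
\item $Nx=0$, $y^\top N=0$, $y^\top x=1$, every $x_sy_s$ is positive, and $x$ has entries of both signs;
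\item if $\xi\le|x|$, $N\xi\le\mathbf 0$, and $(N\xi)_s=0$ whenever $\xi_s<|x_s|$, then $\xi=ax$ for some $a\in[-1,1]$.
\end{enumerate}
\end{lemma}

Because $h$ is not reciprocal, one such variable can act on another without a first-order reaction.

\begin{lemma}[A one-way wire]\label{lem:wire}
For each $\sigma\in\{1,-1\}$ there is $E^\sigma\in\K$, indexed by two copies of the index set of $N$, whose two diagonal blocks are diagonal matrices and whose other blocks satisfy $y^\top E^\sigma_{12}\,x=\sigma$ and $y^\top E^\sigma_{21}\,x=0$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:var}.

\begin{theorem}[Hardness]\label{thm:hard}
Let $h$ be regular, not reciprocal, and not $p$-accretive for any $p\in[1,\infty]$. There are constants $\Delta,\epsilon>0$ such that finding an $\epsilon$-NE of a $\Delta$-bounded instance is PPAD-hard.
\end{theorem}

\begin{psketch}
We use one variable for each node of a \textsc{Pure-Circuit} instance and join the variables by weak wires. Condition (R3) confines \emph{every} approximate equilibrium to the region where the linearization is accurate. There the variables satisfy the gates. See Appendix~\ref{app:hard}.
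\end{psketch}

Theorems~\ref{thm:conv} and~\ref{thm:hard} together give the main result.

\begin{theorem}[Dichotomy]\label{thm:main}
Let $h$ be a regular CSF.
\begin{enumerate}[label=(\alph*),nosep]
\item If $h$ is $p$-accretive for some $p\in[1,\infty]$, or is reciprocal, then for every $\Delta$ Algorithm~\ref{alg} finds an $\epsilon$-NE of each $\Delta$-bounded instance. It takes $O(\epsilon^{-2}\log(m/\epsilon))$ and $O(m\epsilon^{-3})$ rounds respectively, with constants depending only on $h$ and $\Delta$.
\item Otherwise this problem is PPAD-hard for some constants $\Delta$ and $\epsilon$.
\end{enumerate}
\end{theorem}

\section{First Attempt: the Standard Ratio CSFs}\label{sec:ratio}

Write $B=\sum_sb_s$. The Power RCSF is $h_s=b_sB^{\eta-1}$ with $\eta\in(0,1)$, and $\eta=0$ gives proportional sharing. We impose no spending floor. A constant prefactor and a constant per-unit charge, as in~\cite{MN}, only rescale the values.

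\begin{corollary}[Power RCSF]\label{cor:power}
This CSF is regular for every $\eta\in[0,1)$. It is $2$-accretive if $\eta\ge1/4$, and it falls under Theorem~\ref{thm:main}(b) if $\eta<1/4$.
\end{corollary}

For scale-free CSFs the test reduces to one number. Define the \emph{escalation} of $h$ as the least $e\ge0$ such that
\[
\sum_{t\ne s}D_{st}^+\le e\,\beta_s\qquad\text{almost everywhere, for all $k$ and $s$.}
\]
In words, if rivals' values rise by up to one percent, a firm raises its spending by at most about $e$ percent.

\begin{proposition}[Scale-free CSFs]\label{prop:free}
Let $h$ be regular and scale-free. If its escalation is at most $1/2$, it is $\infty$-accretive. If its escalation exceeds $1/2$ and its two-seat rule is differentiable at positive spending, it falls under Theorem~\ref{thm:main}(b).
\end{proposition}

\begin{corollary}[Tullock CSF]\label{cor:tullock}
The CSF $h_s=b_s^r/\sum_tb_t^r$ is regular for every $r\in(0,1]$. It is $\infty$-accretive if $r\le1/2$, and it falls under Theorem~\ref{thm:main}(b) if $r>1/2$.
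\end{corollary}

\begin{psketch}
In all three results the decisive contests are those dominated by one firm, whose spending follows the values of its weaker rivals. See Appendix~\ref{app:ratio}.
\end{psketch}

\section{Second Attempt: Convergence Together with Welfare}\label{sec:design}

Lowering the Tullock exponent to $1/2$ makes every contest less responsive to spending. The trouble, however, comes only from contests with a dominant firm, so we change only those. Call $\ell$ the \emph{leader} if $b_\ell>R$, where $R=B-b_\ell$.

\begin{definition}[AM--GM CSF]
Set $h(\mathbf 0)=\mathbf 0$. If there is no leader, set $h_s=b_s/B$. If $\ell$ is the leader, set
\[
h_\ell=1-\frac12\sqrt{\frac R{b_\ell}},\qquad h_t=\frac{b_t}{2\sqrt{b_\ell R}}\quad(t\ne\ell),
\]
with $h_t=0$ when $R=0$.
\end{definition}

The price that the other firms pay per unit of attention is thus $2\sqrt{b_\ell R}$ in place of $b_\ell+R$. For two firms this is the serial CSF of Alcalde and Dahm~\cite{AD} with exponent $1/2$.

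\begin{lemma}\label{lem:amgm}
The AM--GM CSF is regular and scale-free, and its escalation is at most $1/2$. At every one-consumer equilibrium,
\begin{equation}\label{eq:key}
V_s\le2V_sh_s+\sum_{t\ne s}b_t\qquad\text{for every seat }s.
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:amgm}.

\begin{theorem}[A reachable CSF with the optimal liquid PoA]\label{thm:design}
Under the AM--GM CSF, the following hold for arbitrary values and budgets.
\begin{enumerate}[label=(\alph*),nosep]
\item Algorithm~\ref{alg} returns an $\epsilon$-NE within the first bound of Theorem~\ref{thm:conv}.
\item Its output satisfies $\mathrm{LW}^*\le2\,\mathrm{LW}+\sum_s\sqrt{\epsilon C_s}$, and every Nash equilibrium satisfies $\mathrm{LW}^*\le2\,\mathrm{LW}$.
\end{enumerate}
No regular scale-free CSF, on either side of the dichotomy, has liquid PoA below $2$.
\end{theorem}

\begin{proof}
Part (a) follows from Lemma~\ref{lem:amgm}, Proposition~\ref{prop:free} and Theorem~\ref{thm:conv}.

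For (b), by Lemma~\ref{lem:pace}(b) it suffices to treat $\bb(\mu)$ for an $\epsilon$-pacing vector $\mu$ with $\epsilon\ge0$. Let $V_{s,i}=e^{\mu_s}M_{s,i}$, let $W_s=\sum_iM_{s,i}h_s(\bb_i)$, and let $U=\{s:W_s<C_s\}$. For $s\in U$, \eqref{eq:IR} gives $S_s\le e^{\mu_s}C_s$. Hence $\epsilon\ge(1-e^{\mu_s})^2C_s$, that is, $(1-e^{\mu_s})C_s\le\sqrt{\epsilon C_s}$. Since $\min\{C_s,W\}\le e^{\mu_s}W+(1-e^{\mu_s})C_s$ for every $W$,
\[
\mathrm{LW}^*\le\sum_{s\notin U}C_s+\sum_i\max_{s\in U\cap\mathscr M_i}V_{s,i}+\sum_s\sqrt{\epsilon C_s},
\]
where an empty maximum is $0$. By \eqref{eq:key} and \eqref{eq:IR}, the maximum at $i$ is at most $2\sum_{t\in U}V_{t,i}h_t(\bb_i)+\sum_{t\notin U}b_{t,i}$. The middle sum is therefore at most $2\sum_{s\in U}W_s+\sum_{s\notin U}C_s$, which proves (b).

For the last claim we adapt the example of~\cite{CV}. Take one consumer, $m$ firms of value $1$ with large budgets, and $b=\beta(\mathbf 0)$. Some firm, say firm $1$, has $h_1\le1/m$. Give every other firm $t$ with $b_t>0$ the budget $b_t$ and a value $\Theta>1$. Then $b$ is still an equilibrium, with $\mu_t=-\log\Theta$. By \eqref{eq:IR}, $R=\sum_{t\ne1}b_t\le1-h_1$. The equilibrium has $\mathrm{LW}\le h_1+R$, while $\mathrm{LW}^*\ge1+R-o(1)$ as $\Theta\to\infty$. Finally, $(1+R)/(h_1+R)\ge2-h_1\ge2-1/m$.
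\end{proof}

\section{Conclusion}

For a regular CSF, the one-consumer game decides whether heterogeneous firms can reach an equilibrium. Assume that PPAD problems are not all solvable in polynomial time. Then, whenever bounded instances can be solved in polynomial time to every fixed accuracy, plain pacing also solves them. Among regular scale-free CSFs, requiring this costs nothing in worst-case liquid welfare.

Two questions remain open. Our bounds are polynomial in $1/\epsilon$, and exponentially small $\epsilon$ may separate the reciprocal CSFs from the accretive ones. Also, (R3) is what confines the equilibria in our reduction, and we do not know the classification without it.

\appendix

\section{Appendix to Section~\ref{sec:prelim}: Proof of Lemma~\ref{lem:pace}}\label{app:pace}

\emph{Part (a).} Let $\lambda_s=e^{-\mu_s}-1$. At each consumer, $b_{s,i}(\mu)$ maximizes $M_{s,i}h_s-(1+\lambda_s)b_{s,i}$. So the allocation of firm $s$ maximizes $u_s-\lambda_s\sum_ib_{s,i}$, and a feasible deviation gains at most $\lambda_s(C_s-S_s(\mu))\le\epsilon$.

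\emph{Part (b).} Let $\bb$ be an $\epsilon$-NE with $\epsilon\ge0$. Let $U_s(c)$ be the supremum of the utility of firm $s$ against $\bb_{-s}$ when its budget is $c$. This function is finite, concave and non-decreasing on $[0,\infty)$, so it has a supergradient $\lambda_s\ge0$ at $C_s$. Hence every $\bb'_s\ge\mathbf 0$ satisfies
\[
u_s(\bb'_s,\bb_{-s})-\lambda_s\sum_ib'_{s,i}\le U_s(C_s)-\lambda_sC_s\le u_s(\bb)+\epsilon-\lambda_sC_s .
\]
Taking $\bb_s'=\bb_s$ gives $\lambda_s(C_s-\sum_ib_{s,i})\le\epsilon$. Put $\mu_s=-\log(1+\lambda_s)$. Changing one coordinate of $\bb_s$ shows that each $\bb_i$ is an $\epsilon$-equilibrium of the one-consumer game with values $e^{\mu_s}M_{s,i}$. For $\epsilon=0$, (R2) now gives (b).

\emph{Part (c).} Taking $\bb'_s=\mathbf 0$ gives $\lambda_s\le U_s(C_s)/C_s\le\Delta^3g(\Delta)$, so $\mu$ is bounded. We claim that $\|\bb_i-\bb_i(\mu)\|_\infty\to0$ as $\epsilon\to0$, uniformly over $\Delta$-bounded instances. If not, compactness gives one-consumer games $v^j\to v$ and $\epsilon_j$-equilibria $b^j\to b\ne\beta(v)$ with $\epsilon_j\to0$. If $h$ is continuous, then $b$ is an equilibrium at $v$, which contradicts (R2).

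Suppose that $h$ is scale-free. Along a subsequence, some seat $s$ has $h_s(b^j)\le1/2$. If $b=\mathbf 0$, then spending $V_s/4$ would give it a payoff tending to $3V_s/4$, against at most $V_s/2+o(1)$. So $b\ne\mathbf 0$. The equilibrium inequalities pass to the limit for positive deviations by continuity, and for the zero deviation because it always pays $0$. Again $b$ is an equilibrium, and the claim follows.

Finally, each firm has $\lambda_s\le\sqrt\epsilon$ or $C_s-\sum_ib_{s,i}\le\sqrt\epsilon$. Together with the claim, this gives \eqref{eq:apx} for small $\epsilon$.\qed

\section{Appendix to Section~\ref{sec:conv}: Proof of Theorem~\ref{thm:conv}}\label{app:conv}

\emph{Step 1: the output.} Suppose that $\|\mu'-\mu\|_\infty\le\gamma\rho$, and note that $\gamma\rho\le1/2$. If $\mu'_s>-\Lambda$, then $\mu_s'\le\mu_s-\gamma G_s$, so $G_s\le\rho$ and $S_s\le C_s$. If $\mu_s'=-\Lambda$, then $\mu_s\le1-\Lambda$, and again $S_s\le C_s$. If $\mu'_s<0$, then $\mu_s'\ge\mu_s-\gamma G_s$, so $G_s\ge-\rho$ and $C_s-S_s\le\rho(\Lambda+2)$. If $\mu_s'=0$, then $e^{-\mu_s}-1\le2\rho$. In both of the last two cases, $(e^{-\mu_s}-1)(C_s-S_s)\le\epsilon$. So $\mu$ is an $\epsilon$-pacing vector, and Lemma~\ref{lem:pace}(a) applies.

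\emph{Step 2: the accretive case.} For almost every $\mu$, the Jacobian $J$ of $S$ is a sum of $p$-accretive Jacobians of $h$, padded with zeros. The inequalities in Definition~\ref{def:acc} survive padding and summation, so $\|e^{-tJ}\|_p\le1$ for $t\ge0$. Interpolation between $p=1$ and $p=\infty$ gives $\|J\|_p\le L$. Taylor's formula
\[
e^{-tJ}=I-tJ+\int_0^t(t-t')J^2e^{-t'J}\,dt'
\]
then gives $\|I-tJ\|_p\le1+t^2L^2/2$. With $t=\gamma/(1-\gamma\rho)$ we obtain
\[
\|(1-\gamma\rho)I-\gamma J\|_p\le1-\gamma\rho+\gamma^2L^2=1-\frac{\rho^2}{4L^2}.
\]
The matrix on the left is the Jacobian of the Lipschitz map $\mu\mapsto\mu-\gamma G(\mu)$, so this map is a contraction on $[-\Lambda,0]^m$. Coordinatewise clipping does not increase $\ell_p$ distances. The step after $j$ rounds therefore has length at most $m\Lambda(1-\rho^2/4L^2)^j$, which gives the first bound.

\emph{Step 3: the reciprocal case.} A Lipschitz field on a convex domain whose Jacobian is symmetric almost everywhere is a gradient, as one sees by mollifying. So $G=\nabla\Psi$. This gradient is $(L+1)$-Lipschitz in $\ell_2$, and $\gamma\le1/(L+1)$. The usual descent inequality for a projected gradient step gives $\Psi(\mu')\le\Psi(\mu)-\|\mu'-\mu\|_2^2/(2\gamma)$. Every round but the last thus lowers $\Psi$ by at least $\rho^3/(4L^2)$, and $\Psi$ varies by at most $m\Lambda\bar G$.\qed

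\section{Appendix to Section~\ref{sec:hard}}

\subsection{Proof of Lemma~\ref{lem:rev}}\label{app:rev}

\emph{Step 1: finitely many pairs $(D,x)$ cover all real $p$.} Since $h$ is not $\infty$-accretive, some Jacobian has a row with $0\le D_{ss}<\sum_{t\ne s}|D_{st}|$. Choose $c<1$ close to $1$, and for $t\ne s$ choose $x_t=\pm c$ with $D_{st}x_t\le0$. Then $(Dx)_s<0$ for every $x_s\in(0,1]$, and
\begin{equation}\label{eq:ends}
x_s^{1-p}\,Q_p(D,x)\le(Dx)_s+\sum_{t\ne s}|(Dx)_t|\,\bigl(|x_t|/x_s\bigr)^{p-1}.
\end{equation}
For $x_s=1$, the right side is non-increasing in $p$ and is negative at some $p_+>1$. Call this the \emph{top pair}.

Each $p\in[1,p_+]$ has a pair with $Q_p<0$, and that pair also works for nearby $p$. By compactness, finitely many pairs cover an interval $[p_-,p_+]$ with $p_-<1$.

Finally, return to \eqref{eq:ends} and take $x_s\in(0,c)$ so small that the right side is negative at $p_-$. It is then negative for all $p\le p_-$. Call this the \emph{bottom pair}.

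All these requirements are open conditions on the vectors. We may therefore round every magnitude to an integer power of one base $a>1$ close to $1$. After rescaling, we have pairs $(D^j,x^j)$ in which the smallest magnitude in $x^j$ is $1$ and the largest is $a^{d_j}$. For every real $p$, some $Q_p(D^j,x^j)$ is negative.

\emph{Step 2: making every coefficient negative.} Define
\[
c_{j,l}=\sum_{s:\,|x^j_s|=a^l}\sgn(x^j_s)\,(D^jx^j)_s,\qquad P_j(X,Y)=\sum_{l=0}^{d_j}c_{j,l}X^lY^{d_j-l}.
\]
Consider the segment $X,Y\ge0$, $X+Y=1$. At an interior point we have $X/Y=a^{p-1}$ for some real $p$, and $P_j=Y^{d_j}Q_p(D^j,x^j)$. So some $P_j$ is negative there. At $(1,0)$ the form of the top pair is negative, because $s$ is its only coordinate of largest magnitude. At $(0,1)$ the form of the bottom pair is negative, for the same reason with the smallest magnitude. Hence $\sum_jP_j^-P_j<0$ on the closed segment.

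Replace the continuous function $P_j^-\ge0$ by its Bernstein approximation $R_j$ of degree $d-d_j$, which is a form with non-negative coefficients. For large $d$, the form $\sum_jR_jP_j$ is still negative on the segment. P\'olya's theorem~\cite{Pol} states that a form that is positive on the closed simplex has all coefficients positive after multiplication by a large power of $X+Y$. Absorb this power into the $R_j$, keep the name $d$ for the total degree, and let $\omega_{j,i}\ge0$ be the coefficient of $X^iY^{d-d_j-i}$ in $R_j$. Then
\begin{equation}\label{eq:polya}
\sum_{j,i}\omega_{j,i}\,c_{j,l-i}<0\qquad\text{for }l=0,\dots,d.
\end{equation}

\emph{Step 3: the market.} Let $k$ be the largest number of seats among the $D^j$. For each of the numbers $\pm a^l$ with $0\le l\le d$, create $k$ firms $f$ and let $z_f$ be that number. For each $j$, $i$ and $\sigma=\pm1$, average $D^j$ over all placements that send every seat $s$ to a firm with $z_f=\sigma a^ix^j_s$. Let $A$ be the sum of these averages with weights $\omega_{j,i}a^{-i}$.

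Fix a firm $f$ with $|z_f|=a^l$. A seat $s$ of the term $(j,i,\sigma)$ can go to $f$ only if $|x^j_s|=a^{l-i}$ and $\sigma=\sgn(z_f)\sgn(x^j_s)$. It then does so in a fraction $1/k$ of the placements, and it contributes $\omega_{j,i}\,\sigma\,(D^jx^j)_s/k$ to $(Az)_f$. So $\sgn(z_f)(Az)_f$ is $1/k$ times the left side of \eqref{eq:polya}.\qed

\subsection{Proofs of Lemmas~\ref{lem:var} and~\ref{lem:wire}}\label{app:var}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
For a square matrix $T$ and a diagonal matrix $\Theta$,
\begin{equation}\label{eq:det}
\det(T+\Theta)=\sum_{J}\Bigl(\prod_{s\notin J}\Theta_{ss}\Bigr)\det T_{JJ},
\end{equation}
where $J$ ranges over all index sets and the empty minor is $1$. Take $A$ and $z$ from Lemma~\ref{lem:rev}. For small $t>0$ there is a positive diagonal $\Theta$ with $(A+tI+\Theta)z=0$. By \eqref{eq:det}, $A+tI$ then has a negative principal minor. For large $t$ all its principal minors are positive. So the largest $t$ at which a principal minor vanishes is some $t^*>0$.

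Let $N$ be a minimal singular principal submatrix of $A+t^*I$. Its proper principal minors are non-negative by continuity and non-zero by minimality. Also $N-t^*I\in\K$, so the margins of $N$ are at least $t^*$. In particular, $N$ has order at least two.

(a) The adjugate of $N$ has a positive diagonal, so $N$ has corank one. The adjugate is then $xy^\top$ with $Nx=0$, $y^\top N=0$ and $x_sy_s>0$. Rescale so that $y^\top x=1$. If $x$ had constant sign, then at a coordinate $s$ of largest magnitude we would have $|(Nx)_s|\ge t^*|x_s|>0$. So $x$ has both signs.

(b) Let $\Theta_{ss}=-(N\xi)_s/|x_s|\ge0$. The hypotheses give $(N+\Theta)\xi=0$. If $\Theta\ne0$, then $\det(N+\Theta)>0$ by \eqref{eq:det}. This forces $\xi=0$ and hence $\Theta=0$, a contradiction. So $N\xi=0$ and $\xi=ax$. Since $ax\le|x|$ and $x$ has both signs, $|a|\le1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:wire}]
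Consider placements that assign exactly two seats, one to each copy. Their non-negative combinations $E$ have diagonal matrices as diagonal blocks, and the pairs $(y^\top E_{12}x,\ y^\top E_{21}x)$ form a convex cone $\mathcal C\subseteq\R^2$. Suppose two seats have off-diagonal entries $c$ and $c'$. Placing them at index $s$ of the first copy and index $t$ of the second gives the pair $(c\,y_sx_t,\ c'y_tx_s)$.

Since $h$ is not $2$-accretive and diagonal entries are non-negative, some two seats of some Jacobian have $c+c'\ne0$. Place them in both orders, at $(s,t)$ and at $(t,s)$. The sum of the four pairs is $(c+c')(y_sx_t+y_tx_s)\,(1,1)$. The factor $y_sx_t+y_tx_s$ is positive for $s=t$ and negative when $x_sx_t<0$. So $\mathcal C$ contains the whole line through $(1,1)$.

Since $h$ is not reciprocal, some two seats have $c\ne c'$. Taking $s=t$ shows that $\mathcal C$ contains $(c,c')$ and $(c',c)$, which lie on opposite sides of that line. Hence $\mathcal C=\R^2$.
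\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

\emph{Step 1: the source problem.} A \textsc{Pure-Circuit} instance has nodes and gates. The nodes of a gate are distinct, and each node is the output of exactly one gate. A solution labels the nodes by $0$, $1$ or $\bot$ so that the following hold.
\begin{itemize}[nosep]
\item NOT$(u\to u')$: if $u$ is labeled $0$ or $1$, then $u'$ has the opposite label.
\item NOR$(u,u'\to u'')$: the output is $1$ if both inputs are $0$, and it is $0$ if some input is $1$.
\item PURIFY$(u\to u',u'')$: some output is $0$ or $1$, and if the input is $0$ or $1$ then both outputs equal it.
\end{itemize}
Draw an arc from each input of a gate to each of its outputs. Finding a solution is PPAD-complete even if every node has total degree at most three \cite[Corollary~2.3]{DFHM}.

For numbers $a_u\in[-1,1]$, attach an affine function to each output node:
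\[
\text{NOT: }F_{u'}=a_u;\qquad \text{NOR: }F_{u''}=a_u+a_{u'}+1;\qquad\text{PURIFY: }F_{u'}=-a_u-\tfrac12,\quad F_{u''}=-a_u+\tfrac12 .
\]
Checking the three gates shows that a labeling is a solution if, for every $u$,
\begin{equation}\label{eq:gates}
F_u\le-0.3\ \Rightarrow\ \text{label }1\ \Rightarrow\ a_u\ge0.85,\qquad F_u\ge0.3\ \Rightarrow\ \text{label }0\ \Rightarrow\ a_u\le-0.85 .
\end{equation}
Let $\phi_u$ be the constant term of $F_u$.

\emph{Step 2: a linear market.} Take $N,t^*,x,y$ from Lemma~\ref{lem:var}, and set $K=(\|N\|_\infty\|x\|_\infty+2)/t^*$. We will choose, in this order, a small $\nu$, a large $H$, a small $\delta$, a small $\zeta$, and $\epsilon$. None of them depends on the circuit. The symbols $O(\cdot)$ and $o(1)$ are uniform in the circuit, and $o(1)$ refers to $\nu\to0$.

For each node $u$ and each index $s$ of $N$, create a \emph{main firm} $(u,s)$. Put $N-t^*I$ on the firms of each node. For each arc, add $\nu E^\sigma$, where the output node is the first copy and $\sigma$ is the coefficient of the input in the output's function $F$. The wires add $O(\nu)$ to each diagonal entry. Give each main firm ballast of size $t^*-O(\nu)>0$, so that every diagonal block becomes exactly $N$. The resulting matrix is an explicit combination of placed Jacobians, with boundedly many terms per firm. Its off-diagonal blocks are $\nu T_{uu'}$, where
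\begin{equation}\label{eq:T}
\sum_{u'}(y^\top T_{uu'}\,x)\,a_{u'}+\phi_u=F_u(a).
\end{equation}

\emph{Step 3: the instance.} Consider a term with weight $\omega$ whose Jacobian is taken at the point $v$. Replace it by $\lceil H\omega/2\rceil$ pairs of identical consumers. A main firm $(u,s)$ assigned to seat $t$ has value $\exp(v_t+\delta|x_s|)$ there. In each pair, an unassigned seat $t$ goes to a new \emph{dummy firm} with value $e^{v_t}$. The dummy's budget exceeds by $1$ the bound that \eqref{eq:IR} puts on its spending.

For $\mu\le\mathbf 0$, define $\xi_{u,s}=|x_s|+\mu_{u,s}/\delta$. Then $\xi_u\le|x|$, and the paced log-value of $(u,s)$ in seat $t$ is $v_t+\delta\xi_{u,s}$. Let $S^0_{u,s}$ be its spending when $\xi=0$ and all dummy multipliers are $0$. Give it the budget
\[
C_{u,s}=S^0_{u,s}-H\delta\nu\phi_ux_s .
\]
Spending in the ballast seat is positive, since it is non-negative and has a non-zero derivative. So $C_{u,s}>0$ for small $\delta$.

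Define the normalized excess $Z_{u,s}=(S_{u,s}(\mu)-C_{u,s})/(H\delta)$. We can choose $H$, $\delta$ and $\zeta\le\nu^2\delta$ so that
\begin{equation}\label{eq:lin}
\Bigl\|Z_u-N\xi_u-\nu\Bigl(\sum_{u'}T_{uu'}\xi_{u'}+\phi_ux\Bigr)\Bigr\|_\infty\le\nu^2
\end{equation}
whenever all entries of $\xi$ are at least $-K$ and all dummy multipliers lie in $[-\zeta,0]$. Indeed, rounding the multiplicities costs $O(1/H)$. Linearizing $\beta$ at the finitely many points $v$ costs an amount that tends to $0$ with $\delta$. The dummies cost $O(\zeta/\delta)$.

The instance has size linear in the circuit. Its values and budgets come from a fixed finite list, so it is $\Delta$-bounded for a constant $\Delta$. We output it with these numbers rounded to nearby rationals, and we take $\epsilon$ from Lemma~\ref{lem:pace}(c) for $2\Delta$ and $\zeta/2$. The multipliers in that lemma are bounded, and $\beta$ is uniformly continuous on compact sets. So, for fine enough rounding, every $\epsilon$-NE $\bb$ of the output has a vector $\mu$ that satisfies $\|\bb-\bb(\mu)\|_\infty\le\zeta$ and \eqref{eq:apx} for the unrounded instance. Fix such $\bb$ and $\mu$. The dummies have slack budgets, so their multipliers lie in $[-\zeta,0]$. The main firms satisfy
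\begin{equation}\label{eq:comp}
Z_{u,s}\le\nu^2,\qquad\text{and}\qquad Z_{u,s}\ge-\nu^2\ \text{ unless }\ \xi_{u,s}\ge|x_s|-\nu^2 .
\end{equation}

\emph{Step 4: confinement.} Suppose that the smallest entry $\xi_{u,s}$ of $\xi$ is below $-K$. Let $\xi'$ be obtained by raising every entry below $-K$ to $-K$. In passing from $\xi'$ to $\xi$, no value rises, and that of $(u,s)$ falls the most. By (R3), \eqref{eq:lin}, and the margin of $N$,
\[
Z_{u,s}(\xi)\le Z_{u,s}(\xi')\le(N\xi'_u)_s+O(\nu)\le-Kt^*+\|N\|_\infty\|x\|_\infty+O(\nu)=-2+O(\nu).
\]
This contradicts \eqref{eq:comp}. So all entries of $\xi$ are at least $-K$, and \eqref{eq:lin} applies to $\xi$.

\emph{Step 5: the variables obey the gates.} By \eqref{eq:lin} and \eqref{eq:comp}, any limit of vectors $\xi_u$ along a sequence $\nu\to0$ satisfies the hypotheses of Lemma~\ref{lem:var}(b). By compactness, there are therefore numbers $a_u\in[-1,1]$ with $\xi_u=a_ux+o(1)$. Multiplying \eqref{eq:lin} by $y^\top$ and using \eqref{eq:T} gives
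\[
y^\top Z_u=\nu\bigl(F_u(a)+o(1)\bigr).
\]
Suppose that $F_u\le-0.3$. Then some $s$ has $y_sZ_{u,s}\le-c\nu$, for a constant $c>0$. Since $Z_{u,s}\le\nu^2$, for small $\nu$ this requires $y_s>0$ and $Z_{u,s}<-\nu^2$. Then $x_s>0$, and \eqref{eq:comp} gives $\xi_{u,s}\ge x_s-\nu^2$. So $a_u=1-o(1)$. If $F_u\ge0.3$, the same argument finds $s$ with $x_s<0$ and $\xi_{u,s}\ge|x_s|-\nu^2$, so $a_u=-1+o(1)$.

\emph{Step 6: decoding.} Fix an index $s$, and let the ballast be the entry $D_{tt}>0$ at the point $v$. In $\bb$, firm $(u,s)$ spends
\[
\beta_t(v)+\delta\bigl(D_{tt}\,x_s\,a_u+o(1)\bigr)
\]
on each of its ballast consumers. A fixed rational affine function of this amount therefore gives an estimate $\hat a_u=a_u+o(1)$. Label $u$ by $1$ if $\hat a_u\ge0.9$, by $0$ if $\hat a_u\le-0.9$, and by $\bot$ otherwise. For small $\nu$ this labeling satisfies \eqref{eq:gates}, so it solves the circuit.\qed

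\section{Appendix to Section~\ref{sec:ratio}}\label{app:ratio}

We first record two facts about a scale-free CSF that satisfies (R1). Every one-consumer equilibrium has at least two positive bids, since a sole spender would halve its bid and any firm would enter at $\mathbf 0$. If (R2) also holds, then $\beta(v+c\mathbf 1)=e^c\beta(v)$, so $\sum_tD_{st}=\beta_s$. Therefore
\begin{equation}\label{eq:euler}
D_{ss}-\sum_{t\ne s}D_{st}^-=\beta_s-\sum_{t\ne s}D_{st}^+,\qquad D_{ss}-\sum_{t\ne s}|D_{st}|=\beta_s-2\sum_{t\ne s}D_{st}^+ .
\end{equation}
Thus (R3) says that the escalation is at most $1$, and $\infty$-accretivity says that it is at most $1/2$.

\subsection{Proof of Corollary~\ref{cor:power}}

\emph{Regularity.} We have $h_s\le b_s^\eta$ and $\partial^2h_s/\partial b_s^2=(\eta-1)B^{\eta-3}\bigl(2(B-b_s)+\eta b_s\bigr)\le0$. The rule is continuous for $\eta>0$ and scale-free for $\eta=0$. This gives (R1).

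An equilibrium has $B>0$. Put $\theta=1/(1-\eta)$, $P=B^{1-\eta}$ and $z_s=b_s/B$. The first-order conditions, which are necessary and sufficient, read $z_s=\theta(1-P/V_s)^+$. The equation $\sum_sz_s=1$ has a unique root $P$. This root is non-decreasing and homogeneous of degree one in $V$, so $\log P$ is Lipschitz in $v$. Since $\beta_s=P^\theta z_s$, (R2) holds.

Outside the null set where some $V_s$ equals $P$, the map $\beta$ is smooth, and inactive seats have zero rows and columns. For active seats let $\omega_s=P/V_s=1-(1-\eta)z_s$, which is positive and at least $\eta$. Let $\bar x$ be the $\omega$-weighted mean of $x$ over active seats. Differentiating $\sum_sz_s=1$ in the direction $x$ shows that $\log P$ has derivative $\bar x$. Hence
\[
(Dx)_s=\theta B\bigl[\omega_s(x_s-\bar x)+z_s\bar x\bigr].
\]
All off-diagonal entries of row $s$ in active columns have the sign of $z_s-\omega_s$. If this is non-negative, the margin is $D_{ss}>0$. Otherwise the margin is the row sum $\theta Bz_s>0$. This gives (R3).

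\emph{The threshold.} We have
\[
\frac{x^\top Dx}{\theta B}=\sum_s\omega_s(x_s-\bar x)^2+\bar x\sum_sz_sx_s\ \ge\ \bar x^2\Bigl(1-\sum_s\frac{z_s^2}{4\omega_s}\Bigr),
\]
by completing the square in each $x_s-\bar x$. If $\eta\ge1/4$, the right side is non-negative, so $h$ is $2$-accretive.

Now let $\eta<1/4$. Every positive share vector arises, by taking $V_s=1/\omega_s$. Take $z_1=1-1/k$, equal shares for the other $k-1$ seats, and $x=(1,-1,\dots,-1)$. As $k\to\infty$, we have $\bar x\to-1$, $\sum_sz_sx_s\to1$, and
\[
\sum_s\omega_s(x_s-\bar x)^2\le\sum_s\omega_s(x_s+1)^2=4\omega_1\to4\eta .
\]
So $x^\top Dx<0$ for large $k$, at this point and near it. Since all $|x_s|=1$, we have $Q_p(D,x)=x^\top Dx<0$ for every finite $p$. Some $x_s(Dx)_s$ is negative, which also excludes $p=\infty$. Finally, $D_{12}-D_{21}$ is a positive multiple of $z_1\omega_2-z_2\omega_1=z_1-z_2\ne0$, so $h$ is not reciprocal.\qed

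\subsection{Proof of Proposition~\ref{prop:free}}

By \eqref{eq:euler}, it suffices to show that a differentiable two-seat rule is neither reciprocal nor $p$-accretive for any finite $p$. Write $h_1=1-h_2=\varphi(\log(b_1/b_2))$ and $\psi=\varphi'$. The first-order conditions give $b_1/b_2=V_1/V_2$, so $\beta_s=V_s\psi(z)$ with $z=v_1-v_2$. Thus $\psi$ is positive and locally Lipschitz, and $\int\psi\le1$. With $c=\psi'(z)/\psi(z)$,
\[
D=\beta_1\begin{pmatrix}1+c&-c\\ e^{-z}c&e^{-z}(1-c)\end{pmatrix},
\]
and $|c|\le1$ because the diagonal is non-negative. Beyond any bound there is a set of $z$ of positive measure on which $c\le-1/z^2$. Otherwise $\log\psi$ would be bounded below at $+\infty$, and $\psi$ would not be integrable. At such $z$ the matrix $D$ is not symmetric, and $x=(-1,2z^2)$ gives
\[
Q_p(D,x)/\beta_1\le-1+(2z^2)^{p-1}e^{-z}(1+4z^2).
\]
For each finite $p$, this is negative when $z$ is large.\qed

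\subsection{Proof of Corollary~\ref{cor:tullock}}

The case $r=1$ is $\eta=0$ in Corollary~\ref{cor:power}, so let $r<1$. The rule is scale-free and satisfies (R1). All bids are positive at an equilibrium, since the marginal return at zero is infinite. With shares $q_s$ and $P=(\sum_tb_t^r)^{1/r}$, we have $b_s=Pq_s^{1/r}$, and the first-order conditions read
\[
\frac{q_s^{1/r-1}}{1-q_s}=\frac{rV_s}{P}.
\]
The left side maps $(0,1)$ onto $(0,\infty)$ with positive derivative. So $\sum_sq_s=1$ determines $P$ uniquely and smoothly, which gives (R2). Put $d_s=1-r+rq_s/(1-q_s)$, and let $\pi_t$ be proportional to $q_t/d_t$ with $\sum_t\pi_t=1$. Differentiation gives $\partial\log P/\partial v_t=\pi_t$ and $D_{st}/\beta_s=(1-1/d_s)\pi_t$ for $t\ne s$. These entries are positive only if $q_s>1/2$. In that case, the bound $\sum_{t\ne s}q_t/d_t\le(1-q_s)/(1-r)$ yields
\[
\sum_{t\ne s}\frac{D_{st}}{\beta_s}=\Bigl(1-\frac1{d_s}\Bigr)(1-\pi_s)\le\frac{r(2q_s-1)}{q_s+(1-r)(1-q_s)}<r .
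\]
With two seats, the left side tends to $r$ as $q_s\to1$. So the escalation equals $r$. This gives (R3), and Proposition~\ref{prop:free} completes the proof.\qed

\section{Appendix to Section~\ref{sec:design}: Proof of Lemma~\ref{lem:amgm}}\label{app:amgm}

\emph{Step 1: concavity.} The two formulas agree when $b_\ell=R$, so the rule is scale-free. If all rivals of $s$ spend nothing, then $h_s$ is the indicator of $b_s>0$, which is concave. Otherwise, as $b_s$ grows it passes through at most three ranges: a rival $\ell$ leads, nobody leads, and $s$ leads. The marginal return $\partial h_s/\partial b_s$ in these ranges is
\[
\frac{1-b_s/(2R)}{2\sqrt{b_\ell R}},\qquad\frac{1-b_s/B}{B},\qquad\frac14\sqrt{\frac{B-b_s}{b_s^3}} .
\]
Each expression is non-increasing in $b_s$, and consecutive expressions agree at their common endpoint. This gives (R1).

\emph{Step 2: the equilibrium.} Consider a profile with at least two positive bids. If there is no leader, set $P=B$ and $q=1/2$. If $\ell$ leads, set $P=2\sqrt{b_\ell R}$ and $q=R/P<1/2$, so that $b_\ell=P/(4q)$. For a non-leader $t$, let $z_t=b_t/(2qP)\le1/2$. Its marginal return is $(1-z_t)/P$, and that of a leader is $2q^2/P$. The first-order conditions are therefore
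\[
z_t=(1-P/V_t)^+\ \text{ for non-leaders},\qquad V_\ell=P/(2q^2)\ \text{ for a leader}.
\]
So non-leaders have $V_t\le2P$, and a leader has $V_\ell>2P$. The $z_t$ add up to $1$ without a leader and to $1/2$ with one. Writing $V_{(2)}$ for the second largest value, in both cases
\begin{equation}\label{eq:P}
\sum_s\min\bigl\{\tfrac12,\ (1-P/V_s)^+\bigr\}=1,\qquad P\ge V_{(2)}/2 .
\end{equation}
The sum is at least $1$ at $P=V_{(2)}/2$, decreases strictly up to $P=V_{(2)}$, and is at most $1/2$ from there on. So \eqref{eq:P} has a unique solution. It determines the leader, if there is one, and then $q$ and all bids:
\[
\beta_t=2qP\,(1-P/V_t)^+,\qquad\text{and, with a leader,}\qquad q=\sqrt{P/(2V_\ell)},\quad\beta_\ell=\sqrt{PV_\ell/8}.
\]
Conversely, these bids reproduce $P$ and $q$ and satisfy the first-order conditions.

The number $P$ is the largest one at which the sum in \eqref{eq:P} is at least $1$. So it is non-decreasing and homogeneous of degree one in $V$. Hence $\log P$ is Lipschitz in $v$, with non-negative partial derivatives that add up to $1$. The formulas with and without a leader agree when $\max_sV_s=2P$. This gives (R2).

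\emph{Step 3: escalation.} For a leader, $\partial\log\beta_\ell/\partial\log P=1/2$. For an active non-leader, $\omega=P/V_t$ lies in $[1/2,1)$, so
\[
\frac{\partial\log\beta_t}{\partial\log P}\le\frac32-\frac{\omega}{1-\omega}\le\frac12 .
\]
Apart from $P$, a rival's value enters only through the factor $V_\ell^{-1/2}$, which lowers spending. So the escalation is at most $1/2$, and \eqref{eq:euler} gives (R3).

\emph{Step 4: inequality \eqref{eq:key}.} For a leader it holds because $h_\ell>1/2$. For a non-leader $s$, the first-order condition gives $V_s(1-z_s)/P\le1$. It therefore suffices to show that
\[
(1-z_s)\,\frac{B-b_s}{P}+2h_s\ge1 .
\]
Without a leader, the left side is $(1-z_s)^2+2z_s\ge1$. With a leader, put $c=2z_s\in[0,1]$. Then $h_s=qc$ and $(B-b_s)/P=1/(4q)+q(1-c)$. By the inequality of arithmetic and geometric means, the left side is
\[
\frac{2-c}{8q}+\frac{q\,(2+c+c^2)}2\ \ge\ \frac12\sqrt{(2-c)(2+c+c^2)}=\frac12\sqrt{4+c^2-c^3}\ \ge\ 1 .
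\]
This proves the lemma.\qed

\end{document}
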